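\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dH}{d_{\mathrm{Haus}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\title{Exact Rates for Estimating Thin Clusters on Manifolds with DBSCAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the minimax Hausdorff rate for the connected components of a density level set when the components have diameter bounded below but may be arbitrarily thin. The density is $\alpha$-H\"older on a manifold of dimension $d\ge2$ and drops at least like the $\beta$-th power of the distance to the level set, where $0<\alpha\le1\le\beta$ and $\alpha<\beta$. The rate is $n^{-\alpha/(\beta(2\alpha+d))}$, with no logarithmic factor. For Lipschitz densities the exponent is $1/(2\beta+d\beta)$, the one that Jiang (2017) obtained for DBSCAN when $\beta>1$. On this class no estimator improves that exponent, even if the manifold is known, while discarding small DBSCAN clusters removes all the logarithms. The lower bound hides a connected planar path of constant signal-to-noise ratio, by matching moments at every scale. Finally, we show that adapting to both $\alpha$ and $\beta$ costs a power of $n$.
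\end{abstract}

\section{Introduction}

DBSCAN \citep{ester} clusters a sample by counting neighbors. A sample point is a \emph{core-point} if at least minPts samples lie within distance $\varepsilon$ of it. Core-points within $\varepsilon$ of each other are linked, and each linked group, together with all samples within $\varepsilon$ of it, is a cluster. The clusters estimate the connected components (CCs) of a level set $L_f=\{x:f(x)\ge\lambda\}$ of the density. We ask how well this can be done when the CCs may be thin.

\citet{jiang} analyzed DBSCAN for CCs of any dimension, assuming that just outside each CC $C$,
\begin{equation}\label{two}
\check C\,\dist(x,C)^\beta\le\lambda-f(x)\le\hat C\,\dist(x,C)^\beta .
\end{equation}
In $\R^d$ his Hausdorff rate is $\widetilde O(n^{-1/(2\beta+d)})$, as in the lower bound of \citet{tsybakov}. On a $d$-dimensional manifold with $\beta>1$ his bound is larger, of order $((\log n)^2/n)^{1/(2\beta+d\beta)}$. He attributes the loss in part to the geometry and asks whether the rate is optimal.

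The two inequalities in (\ref{two}) do different jobs. The lower one turns errors in height into errors in distance. The upper one surrounds every thin part of a CC by a wide region of density close to $\lambda$. \citet{singh} do without it for known $\beta$, but they assume that the level set is nowhere thin. For $\beta>1$, Jiang's manifold argument needs less than either assumption. It only needs $\lambda-f=O(\varepsilon)$ within distance $O(\varepsilon)$ of a CC, which holds for every Lipschitz density.

We show that in this generality his exponent is optimal, for a reason unrelated to curvature. More generally, we keep the lower inequality, replace the upper one by $\alpha$-H\"older continuity, and prove that the minimax rate is $n^{-\gamma}$, where
\[
\gamma=\gamma(\alpha,\beta):=\frac{\alpha}{\beta(2\alpha+d)} .
\]
Our hard densities violate the upper inequality, so we do not decide optimality under the two-sided condition (\ref{two}).

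The absence of a logarithm is unusual for a uniform loss. Thresholding a sup-norm optimal density estimate gives $(\log n/n)^\gamma$, and logarithms are necessary both for thick level sets \citep{tsybakov,singh} and for the full cluster tree \citep{wang}. We avoid them by letting DBSCAN err on a small constant fraction of neighborhoods and then deleting its small clusters. Deleting small clusters is a familiar device \citep{maier,campello}, and \citet{grimmett} analyze the size of the largest cluster as a test statistic. Our final merging step is the pruning of \citet{jang}.

The main work is the lower bound. If a CC could be a single point, one could move a narrow spike across a plateau. We exclude that degenerate case, so whatever is hidden must be attached to the rest of its CC. It must therefore contain a path polynomially longer than the bandwidth, with constant signal-to-noise ratio at every step. The closest earlier work is on detecting a path in Gaussian noise \citep{maze}, and uses the unpredictable walks of \citet{bpp} and \citet{hm}. Such walks have exponential intersection tails in three or more dimensions. In the plane they are not enough: a directed path of length $\ell$ on a known background is detectable once its signal is much larger than $(\log\ell)^{-1/2}$ \citep{maze}, even if its starting point is unknown \citep{cz}.

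We overcome this with \emph{camouflage}, a fluctuating background that stays below the level and cancels the low-order moments of the path. Moment matching is a standard tool for lower bounds \citep{lns,cailow}, and gluing paths through overlapping rectangles is standard in percolation. To our knowledge, the recursion that combines them is new. It works in a plane, and hence in every dimension $d\ge2$.

\section{Overview}
\begin{itemize}\setlength\itemsep{0em}
\item Section~\ref{s:setting} states the assumptions and a local bound on neighbor counts.
\item Section~\ref{s:upper} shows that DBSCAN with small clusters removed attains $n^{-\gamma}$ (Theorem~\ref{t:upper}).
\item Section~\ref{s:hide} constructs the hidden path (Theorem~\ref{t:hide}).
\item Section~\ref{s:lower} turns it into the matching lower bound (Theorem~\ref{t:lower}).
\item Section~\ref{s:adapt} shows that no tuning rule attains these rates for all $(\alpha,\beta)$ at once (Theorem~\ref{t:adapt}).
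\end{itemize}
Lemmas not proved in the main text are proved in the appendix.

\section{Manifold Setting}\label{s:setting}

\subsection{Setup}
We observe a set $X$ of $n$ i.i.d.\ points with density $f$ with respect to the volume measure of $M$. The level $\lambda>0$ is given. Distances are Euclidean and balls $B(x,r)$ are closed.

\begin{assumption}\label{a:M}
$M\subset\R^D$ is a smooth compact submanifold without boundary, of dimension $d\ge2$, reach at least $\tau$ and volume at most $V$.
\end{assumption}

\begin{assumption}\label{a:f}
$L_f$ is nonempty, and
\begin{itemize}\setlength\itemsep{0em}
\item[(a)] $f\le H$ and $|f(x)-f(y)|\le H|x-y|^\alpha$ on $M$;
\item[(b)] $\lambda-f(x)\ge c_0\min\{\dist(x,L_f),r_0\}^\beta$ for $x\in M\setminus L_f$;
\item[(c)] the CCs of $L_f$ have diameter at least $r_0$ and are at least $r_0$ apart.
\end{itemize}
\end{assumption}

Let $\cP(\alpha,\beta)$ be the class of such distributions. Throughout, $0<\alpha\le1\le\beta$ and $\alpha<\beta$, and $n$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line. In the upper bound they depend only on $d,\lambda$ and the parameters of the assumptions, and not on $D$.

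\subsection{Basic Supporting Bounds}
Let $v_d$ be the volume of the unit ball of $\R^d$. By Lemma 4 of \citet{jiang},
\begin{equation}\label{ball}
|\vol(B(x,r)\cap M)-v_dr^d|\le Cr^{d+1}\qquad(x\in M,\ r\le c).
\end{equation}
Thus, for $r\le R\le c$, an $r$-separated subset of $M$ has at most $Cr^{-d}$ points, and at most $C(R/r)^d$ of them lie in $B(x,R)$. Put
\[
\varepsilon=n^{-1/(2\alpha+d)},\qquad m=n\varepsilon^d=\varepsilon^{-2\alpha},\qquad N_\varepsilon(x)=|X\cap B(x,\varepsilon)|.
\]
In Lemmas~\ref{l:good}--\ref{l:cover} we take $X$ to be a Poisson process of intensity $nf$.

\begin{definition}
Given $A>0$, a point $z\in M$ is \emph{good} if $|N_\varepsilon(x)-v_dmf(z)|\le v_dA\sqrt m$ for all $x\in M\cap B(z,\varepsilon)$, and \emph{bad} otherwise.
\end{definition}

This depends only on $X\cap B(z,2\varepsilon)$, so sets more than $4\varepsilon$ apart behave independently.

\begin{lemma}[Local counts]\label{l:good}
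Each $z\in M$ is bad with probability at most $C/A$, where $C$ does not depend on $A$.
\end{lemma}

\section{Consistency and Rates}\label{s:upper}

\subsection{Parameter Settings}
\begin{algo}[DBSCAN with small clusters removed]\label{alg}\leavevmode
\begin{enumerate}\setlength\itemsep{0em}
\item Run DBSCAN with radius $\varepsilon$ and $\mathrm{minPts}=k:=\lceil v_d(\lambda m-A\sqrt m)\rceil$.
\item Let $\widehat L$ be the union of the clusters having at least $k\log n$ points. A non-core point counts toward every cluster that reaches it.
\item Link points of $\widehat L$ at distance at most $1/\log n$, and return the resulting components.
\end{enumerate}
\end{algo}
The threshold is only a constant number of standard deviations below the level. The target accuracy is
\[
\rho:=(3A\varepsilon^\alpha/c_0)^{1/\beta}=(3A/c_0)^{1/\beta}n^{-\gamma}.
\]
Since $\alpha<\beta$, the ratio $\rho/\varepsilon$ grows like a power of $n$.

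\subsection{Separation and Covering}
False core-points may occur, but they do not form large clusters. A thin CC may break into many pieces, but a large piece survives near each of its points.

\begin{lemma}[Separation]\label{l:sep}
If $A$ is a large enough constant, then with probability at least $1-n^{-2}$ every point of $\widehat L$ is within $2\rho$ of $L_f$.
\end{lemma}

\begin{lemma}[Covering]\label{l:cover}
If $A$ is a large enough constant, then with probability at least $1-n^{-2}$ every point of $L_f$ is within $2\rho$ of $\widehat L$.
\end{lemma}

\subsection{Hausdorff Error}
\begin{theorem}\label{t:upper}
There are $A$ and $n_0$, independent of $D$, such that the following holds for $n\ge n_0$ and every distribution in $\cP(\alpha,\beta)$. With probability at least $1-1/n$, the components returned by Algorithm~\ref{alg} are in bijection with the CCs of $L_f$, and each is within Hausdorff distance $2(3A/c_0)^{1/\beta}n^{-\gamma}$ of its CC.
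\end{theorem}

\begin{proof}
The Poisson process has exactly $n$ points with probability at least $1/(3\sqrt n)$, and is then an i.i.d.\ sample. So the conclusions of Lemmas~\ref{l:sep} and~\ref{l:cover} hold for the i.i.d.\ sample except with probability $6n^{-3/2}\le1/n$. Assign each point of $\widehat L$ to the CC within $2\rho$ of it. Each resulting group is within Hausdorff distance $2\rho$ of its CC, and is therefore connected at linking distance $5\rho\le1/\log n$. Different groups are at least $r_0-4\rho>1/\log n$ apart.
\end{proof}

\section{Hiding a Path in the Plane}\label{s:hide}

All constants in this section are absolute.

\subsection{Bricks and Chains}
\begin{definition}
A \emph{brick} of scale $\ell$ is a horizontal or vertical run of $12$ closed cells of the grid $\ell\mathbb Z^2$. A path-connected set \emph{spans} a brick if it lies in the brick and meets both end cells. A horizontal and a vertical brick \emph{cross} if they share a cell that is an end cell of neither.
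\end{definition}

Sets spanning two crossing bricks intersect, because one traverses the shared cell from left to right and the other from top to bottom. We use the following pattern of bricks, indexed by integers.
\begin{itemize}\setlength\itemsep{0em}
\item $\mathrm{Post}(t,y)$, for $y\equiv t\pmod 2$, occupies rows $6y,\dots,6y+11$ of column $6t$.
\item $\mathrm{Rail}(t,z)$ occupies columns $6t-1,\dots,6t+10$ of row $6z+2$ if $t$ is even, and of row $6z+4$ if $t$ is odd.
\end{itemize}
Posts have disjoint interiors, and so do rails. $\mathrm{Post}(t,y)$ crosses $\mathrm{Rail}(t',z)$ for $t'\in\{t-1,t\}$ and $z\in\{y,y+1\}$.

Let $b\ge4$ be an integer and $T=120b-2$. A horizontal brick of scale $60b\ell$ is an array of $720b\times60b$ cells of scale $\ell$, which we number from $(0,0)$. A walk $y_1,\dots,y_T\in[2b-1,5b+1]$ with steps $\pm1$ and $y_t\equiv t\pmod2$ defines a \emph{chain} in this array:
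\[
\Gamma=\{\mathrm{Post}(t,y_t):1\le t\le T\}\cup\{\mathrm{Rail}(t,\max\{y_t,y_{t+1}\}):1\le t<T\}.
\]
For a vertical parent, reflect the chain in the diagonal and shift it by one cell in both coordinates. In both cases the chain lies in the parent, consecutive bricks cross, and the first and last bricks lie in the parent's end cells. Hence if each brick of the chain is spanned by a set, the union of these sets spans the parent.

The next lemma uses the walk of \citet{hm}, much as \citet{maze} do.

\begin{lemma}[Random chains]\label{l:chain}
There is a constant $C_0\ge10^4$ such that for every $b\ge4$ there is a random chain $\Gamma$ with $p_c:=\PP(c\in\Gamma)\le2/b$ for every brick $c$, and
\[
\E\exp(|\Gamma\cap\Gamma'|/\Lambda(b))\le2,\qquad\Lambda(b):=C_0\log^2b,
\]
where $\Gamma'$ is an independent copy of $\Gamma$.
\end{lemma}

Call the bricks with $p_c>0$ the \emph{children} of the parent. Repeated subdivision, with one value of $b$ per generation, gives a tree whose \emph{leaves} have scale $1$. The tree has the same index set for both orientations of the root.

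In each generation, \emph{bricks of the same orientation have disjoint interiors}. This is clear for siblings, and follows by induction when the two parents have the same orientation. In the remaining case, the children of the horizontal parent lie along even rows or even columns, and those of the vertical parent along odd ones. In particular, a brick of scale $\ell$ has at most $2\ell^2$ leaves.

\subsection{Camouflage}
The \emph{axis} of a leaf is the segment joining the centers of its end cells. Give each of the $N$ leaves a value $\theta_i\in[-1,1]\cup\{5\}$. A leaf is \emph{on} if $\theta_i=5$, and $\Sigma$ denotes the union of the axes of the on leaves. A prior $\omega$ on $\theta$ is \emph{spanning} if $\Sigma$ almost surely spans the root, for either orientation.

We compare $\omega$ with $\nu^N$, where $\nu$ is the arcsine law on $[-1,1]$. Under $\nu^N$ no leaf is on. The orthonormal polynomials of $\nu$ are $\phi_0=1$ and $\phi_j(\cos t)=\sqrt2\cos jt$. They satisfy $|\phi_j|\le2^j$ on $[-1,1]$ and $|\phi_j|\le15^j$ on $[-1,5]$. For a multi-index $a$ of degree $|a|=\sum_ia_i$, put $\phi_a(\theta)=\prod_i\phi_{a_i}(\theta_i)$ and $\widehat\omega(a)=\int\phi_a\,d\omega$. Define the \emph{energy}
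\[
\cE_s(\omega):=\sum_{a\ne0}s^{|a|}\,\widehat\omega(a)^2 .
\]
It controls every test based on weak observations of the leaves.

\begin{lemma}[Energy bounds divergence]\label{l:chi}
Let $s\le1/450$. Let $\mu_i$ be finite measures, and let $|h_i|\le1/10$ with $\int h_i^2d\mu_i\le s/160$. Given $\theta$, observe independent Poisson processes of intensities $(1+\theta_ih_i)\mu_i$, and let $\mathsf P_\omega$ be their law when $\theta\sim\omega$. Then $\chi^2(\mathsf P_\omega\|\mathsf P_{\nu^N})\le\cE_s(\omega)$.
\end{lemma}

Placing copies of a spanning prior along a random chain preserves the energy up to a constant factor, to first order. We use the children off the chain to cancel this first-order term in low degrees. The energy is then nearly squared.

\begin{lemma}[One step]\label{l:step}
Let $\omega$ be a spanning prior at scale $\ell$ with $N$ leaves. Let $q\ge0$ and $b\ge4(60N)^q$ be integers, let $0<s'\le s$, and suppose $E:=\cE_s(\omega)\le1/\Lambda(b)$. Then there is a spanning prior $\omega^+$ at scale $60b\ell$ with
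\[
\cE_{s'}(\omega^+)\le480\,(s'/s)^qE+3(\Lambda(b)E)^2 .
\]
\end{lemma}

\begin{proof}
Let $\psi=\sum_{1\le|a|\le q}\widehat\omega(a)\phi_a$. It has mean zero under $\nu^N$, and on $[-1,1]^N$ we have $|\psi|\le\sum_{j=1}^q(30N)^j\le(60N)^q$. Put $r_c=p_c/(1-p_c)\le2p_c\le4/b$. Then $(1-r_c\psi)\nu^N$ is a probability measure on $[-1,1]^N$.

Draw $\Gamma$. Given $\Gamma$, draw the leaves of the children independently, from $\omega$ if $c\in\Gamma$ and from $(1-r_c\psi)\nu^N$ if $c\notin\Gamma$. The resulting prior $\omega^+$ is spanning.

Write a multi-index of the parent as $a=(a_c)_c$, and let $S=\{c:a_c\ne0\}$ and $\xi_c=\mathbf 1\{c\in\Gamma\}$. By orthonormality,
\[
\widehat{\omega^+}(a)=\Big(\prod_{c\in S}\widehat\omega(a_c)\Big)\,\E\prod_{c\in S}\big(\xi_c-r_c(1-\xi_c)\mathbf 1\{|a_c|\le q\}\big).
\]
If $S=\{c\}$, the expectation is $0$ for $|a_c|\le q$ and $p_c$ otherwise. Since $|\Gamma|\le240b$, we have $\sum_c\xi_cp_c\le480$, and hence $\sum_cp_c^2\le480$. These terms therefore contribute at most $480(s'/s)^qE$ to the energy.

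If $|S|\ge2$, bound each factor in the expectation in absolute value by $\xi_c+2p_c$. The indices with a given $S$ contribute at most
\[
E^{|S|}\;\E\prod_{c\in S}(\xi_c+2p_c)(\xi'_c+2p_c),
\]
where $\xi'$ comes from an independent chain $\Gamma'$. Let $R=\sum_c(\xi_c+2p_c)(\xi'_c+2p_c)$. Then $R\le|\Gamma\cap\Gamma'|+8\cdot480$, so $\E e^{R/\Lambda(b)}\le2e^{0.384}\le3$ by Lemma~\ref{l:chain}. Summing over $S$ gives at most
\[
\sum_{j\ge2}\frac{E^j\,\E R^j}{j!}\le(\Lambda(b)E)^2\,\E e^{R/\Lambda(b)}\le3(\Lambda(b)E)^2.\qedhere
\]
\end{proof}

\subsection{Iterating over Scales}
Matching more moments forces $b$ to grow very fast. We can afford this because $b$ enters the bound only through $\log b$.

\begin{theorem}\label{t:hide}
There is a constant $s_*\in(0,1/450]$ with the following property. For every $\bar\ell\ge240$ there are a scale $\ell\in[\bar\ell/2,\bar\ell]$ and a spanning prior $\omega$ at that scale such that $\cE_{s_*}(\omega)\to0$ as $\bar\ell\to\infty$.
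\end{theorem}

\begin{proof}
Let $K$ be a large integer. Start from $\ell_0=1$ and $s_0=e^{-K/2}/450$, and set
\[
q_j=K4^j,\qquad s_{j+1}=s_je^{-2^{-j}},\qquad b_j=4(120\ell_j^2)^{q_j},\qquad\ell_{j+1}=60b_j\ell_j .
\]
Then $s_j\ge s_*:=s_0e^{-2}$. The numbers $z_j=\log(120\ell_j^2)$ satisfy $z_{j+1}\le(2q_j+4)z_j\le3q_jz_j$. So $\Lambda_j:=C_0z_{j+1}^2$ satisfies $\Lambda_j\ge\Lambda(240b_j)$ and $\log\Lambda_j\le C(j+1)^2\log K$. Fix $K$ so large that
\begin{equation}\label{K}
483\Lambda_j^2\le\exp\big(\tfrac K4(\tfrac32)^j\big)\qquad\text{for all }j\ge0.
\end{equation}

We construct spanning priors $\omega_j$ at scale $\ell_j$ with
\[
E_j:=\cE_{s_j}(\omega_j)\le\exp\big(-\tfrac K2(\tfrac32)^j\big).
\]
Take $\omega_0=\delta_5$, for which $E_0\le\sum_{i\ge1}(225s_0)^i\le e^{-K/2}$. Given $\omega_j$, we have $\Lambda_jE_j\le1$ by (\ref{K}), and there are at most $2\ell_j^2$ leaves. Lemma~\ref{l:step} thus gives $\omega_{j+1}$ with
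\[
E_{j+1}\le480e^{-K2^j}+3\Lambda_j^2e^{-K(3/2)^j}\le483\Lambda_j^2e^{-K(3/2)^j}\le\exp\big(-\tfrac K2(\tfrac32)^{j+1}\big).
\]

Given $\bar\ell$, choose $j$ with $240\ell_j\le\bar\ell<240\ell_{j+1}$. Apply Lemma~\ref{l:step} to $\omega_j$ with $q=0$ and $b=\lfloor\bar\ell/(60\ell_j)\rfloor\in[4,240b_j]$. The new scale lies in $[\bar\ell/2,\bar\ell]$, and the energy at $s_*$ is at most $480E_j+3(\Lambda_jE_j)^2\to0$.
\end{proof}

\section{Minimax Lower Bound}\label{s:lower}

Fix any $M$ satisfying Assumption~\ref{a:M} and any $\lambda>0$. From now on constants may depend on both.

\subsection{From Leaves to Level Sets}
Place the leaves in the plane $\R^2\times\{0\}\subset\R^d$, or in several parallel planes at least $1$ apart. For an open cube $\Omega$ and a slope $\sigma>0$, define
\begin{gather*}
g_i(u)=(1-2\dist(u,\mathrm{axis}_i))_+,\qquad G=\sum_i(1+\theta_i)g_i,\\
W(u)=\min\{5,\sigma\dist(u,\Omega^c)\},\qquad F=G-W .
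\end{gather*}
At each point at most two $g_i$ are positive, one of each orientation. The term $W$ digs a hole of depth $5$. Camouflage alone fills it to height at most $4$, while an on leaf reaches height $6$.

\begin{lemma}[Geometry]\label{l:geom}
Suppose that every point of $\Sigma$ is joined to $\Omega^c$ within $\Sigma$. Suppose also that either $\sigma=25$, or $\sigma\le1$ and all $\theta_i\in\{-1,5\}$. Then $\{F\ge0\}$ contains $\Sigma\cup\Omega^c$, and each of its points is joined to $\Omega^c$ within it. Moreover, where $F(u)<0$,
\[
-F(u)\ge\min\big\{1,\ \min\{\sigma,1\}\dist(u,\{F\ge0\})\big\}.
\]
\end{lemma}

\subsection{The Densities}\label{s:dens}
Use a smooth chart to identify a small piece of $M$ with $[-6,6]^d$. This distorts distances and volumes by bounded factors. Let $Q=[-5,5]^d$, $Q_1=[-1,1]^d$ and $Q_2=Q_1+\mathbf e$, where $\mathbf e=(3,0,\dots,0)$. Let $\zeta\ge0$ be Lipschitz, equal to $1$ on $Q_2$, and zero on $Q_1$ and off $Q$. If the piece and $r>0$ are small enough, then
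\[
\bar f(x)=\lambda(1-\dist(x,Q)/r)_++a_0\zeta(x)
\]
is a density for some $a_0>0$.

For a nonzero $g\ge0$ supported inside $Q_1$, let $g^\sharp=g-c_g\,g(\cdot-\mathbf e)$, with $c_g\in(0,C]$ chosen so that $g^\sharp$ integrates to zero on $M$. Given a width $w\to0$, put $\Delta=w^\alpha$ and
\[
f_\theta=\bar f+\Delta\Big(\sum_i(1+\theta_i)\,g_i(\cdot/w)^\sharp-W(\cdot/w)^\sharp\Big).
\]
In both applications, $w\Omega$ and the rescaled leaves shrink to the origin, Lemma~\ref{l:geom} applies, and $\sigma\ge w/\Delta$. Then $f_\theta=\lambda+\Delta F(\cdot/w)$ on $Q_1$, $f_\theta>\lambda$ on $Q_2$, and $f_\theta=\bar f$ elsewhere. In particular $f_\theta$ is a density.

\paragraph{Membership in the class.}
The function $f_\theta-\bar f$ is bounded by $C\Delta$ and is $C\Delta/w$-Lipschitz, which gives Assumption~\ref{a:f}(a) for large $H$. By Lemma~\ref{l:geom}, $L_{f_\theta}$ is connected and lies between $Q\setminus w\Omega$ and $Q$, which gives (c) for small $r_0$. Off $Q$ we have $\dist(x,L_{f_\theta})\le2\dist(x,Q)$, so (b) holds there. On $w\Omega\setminus L_{f_\theta}$, Lemma~\ref{l:geom} gives
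\[
\lambda-f_\theta(x)\ge\min\{\Delta,\ c\dist(x,L_{f_\theta})\}.
\]
As $\beta\ge1$, we conclude that $f_\theta\in\cP(\alpha,\beta)$ for small $c_0$, provided that
\begin{equation}\label{member}
\dist(x,L_{f_\theta})\le C\Delta^{1/\beta}\qquad\text{for all }x\in w\Omega .
\end{equation}

\paragraph{Reduction to independent leaves.}
Let $h_i=8\Delta\,g_i(\cdot/w)^\sharp/\lambda$, and let $\mu_i$ be $n\lambda/4$ times the volume measure restricted to $\{h_i\ne0\}$. Then $|h_i|\le1/10$ and
\[
\int h_i^2\,d\mu_i\le\eta:=Cnw^{2\alpha+d}.
\]
The measure $2nf_\theta\vol-\sum_i(1+\theta_ih_i)\mu_i$ does not depend on $\theta$. It is nonnegative: at $\theta=0$ we have $f_\theta\ge\lambda/2$ on $Q_1\cup Q_2$, and at most two $\mu_i$ overlap at any point. So the processes of Lemma~\ref{l:chi}, superposed with one independent process of known intensity, form a Poisson process of intensity $2nf_\theta$. With probability tending to one it has at least $n$ points, and $n$ of them chosen at random are an i.i.d.\ sample from $f_\theta$.

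Hence, if $\chi^2(\mathsf P_\omega\|\mathsf P_{\omega'})\to0$, every test between the priors $\omega$ and $\omega'$ based on $X$ has error probabilities summing to at least $1-o(1)$.

\subsection{Hausdorff Error}
\begin{theorem}\label{t:lower}
Fix $M$ and $\lambda$. If $H$ is large enough and $c_0,r_0$ are small enough, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat L}\ \sup_f\ \PP_f\big(\dH(\widehat L,L_f)\ge c\,n^{-\gamma}\big)\ge\tfrac12 .
\]
The infimum is over all estimators, which may know $M$. The supremum is over the densities on $M$ in $\cP(\alpha,\beta)$ whose level set is connected.
\end{theorem}

\begin{proof}
Take $w$ to be a small multiple of $n^{-1/(2\alpha+d)}$, so that $\eta\le s_*/160$. Apply Theorem~\ref{t:hide} with $\bar\ell=w^{\alpha/\beta-1}\to\infty$, and let the root be $[0,12\ell]\times[0,\ell]$. Let $\sigma=25$. Let $\Omega$ be the open cube with center $(6\ell,0,\dots,0)$ and half-side $4\ell$, and let $\Omega_0$ be the concentric closed cube of half-side $\ell$.

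Under $\nu^N$ the set $\Sigma$ is empty. Under $\omega$ it is path-connected and meets the end cells of the root, which lie outside $\Omega$. So Lemma~\ref{l:geom} applies in both cases. Since $w\ell\le\Delta^{1/\beta}$, (\ref{member}) holds, and both priors are supported on the class. By Lemma~\ref{l:chi} and Theorem~\ref{t:hide}, $\chi^2(\mathsf P_\omega\|\mathsf P_{\nu^N})\to0$.

Under $\omega$, the set $\Sigma$ contains a point with first coordinate $6\ell$, so $L_{f_\theta}$ meets $w\Omega_0$. Under $\nu^N$ we have $G\le4$, so $F<0$ wherever $\dist(u,\Omega^c)\ge1/5$. Then $L_{f_\theta}$ is at distance at least $c'w\ell$ from $w\Omega_0$. An estimate with Hausdorff error below $c'w\ell/2$ therefore identifies the prior through its distance to $w\Omega_0$. Under one of the two priors this must fail with probability at least $1/2-o(1)$. Finally, $w\ell\ge w^{\alpha/\beta}/2\ge cn^{-\gamma}$.
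\end{proof}

\begin{remark}
For $\alpha=1<\beta$, Theorems~\ref{t:upper} and~\ref{t:lower} give the exact rate $n^{-1/(2\beta+d\beta)}$, whether or not $M$ is known. The lower bound uses a single chart, so it also holds in $\R^d$. Thus the faster Euclidean rate $\widetilde O(n^{-1/(2\beta+d)})$ fails once Lipschitz continuity replaces the upper inequality in (\ref{two}).
\end{remark}

\section{Limits of Adaptive Parameter Tuning}\label{s:adapt}

Under (\ref{two}) one exponent governs both the bias and the decay, and \citet{jiang} tunes DBSCAN by estimating it. Once the two exponents are separate, adaptation has a polynomial price.

\begin{theorem}\label{t:adapt}
Let $\alpha<1\le\beta<\beta'$, and fix $M$ and $\lambda$. If $H$ is large enough and $c_0,r_0$ are small enough, there is $\delta>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat L}\ \sup_f\ \PP_f\big(\dH(\widehat L,L_f)\ge n^{-\gamma(\alpha,\beta)+\delta}\big)\ge\tfrac12,
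\]
where $f$ ranges over the densities on $M$ in $\cP(\alpha,\beta)\cup\cP(1,\beta')$.
\end{theorem}

\begin{proof}
We compare an empty hole with a hole filled by a faint mesh. Write $\gamma=\gamma(\alpha,\beta)$ and note that $\gamma<1/d$. For a small $\kappa>0$, set
\[
w=n^{-\frac{1+\kappa}{2\alpha+d}},\qquad b=\lceil w^{\alpha/\beta-1}\rceil,\qquad\ell=60b,\qquad B=\lceil n^{\kappa/d}/\log^2n\rceil .
\]
Let $\Omega=(-B\ell,B\ell)^d$ and $\sigma=w/\Delta\le1$. Then $\eta\le Cn^{-\kappa}$, $\Delta=n^{-\beta\gamma(1+\kappa)}$, and
\[
w\ell B\asymp n^{-\gamma+\kappa(1/d-\gamma)}/\log^2n .
\]
Since $\beta'>\beta$, we can fix $\kappa$ so small that $w\ell B\le\Delta^{1/\beta'}$.

In each plane $\R^2\times\{\ell z\}$, $z\in\mathbb Z^{d-2}$, lay out all posts and rails at scale $\ell$. Keep the $O(B^d)$ bricks that meet $2\Omega$, and let their children be the leaves. As before, leaves of the same orientation have disjoint interiors.

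Under the first hypothesis all $\theta_i=-1$. Then $G=0$, $f_\theta$ is $C$-Lipschitz, and (\ref{member}) holds with $\beta'$. So $f_\theta\in\cP(1,\beta')$, and its level set is $Q\setminus w\Omega$.

Under the second hypothesis, draw an independent chain in each kept brick. Set $\theta_i=5$ on the chains and $\theta_i=-1$ elsewhere. Following posts and rails to the right joins every point of $\Sigma$ to $\Omega^c$. Every point of $\Omega$ is within $C\ell$ of $\Sigma$. So (\ref{member}) holds, $f_\theta\in\cP(\alpha,\beta)$, and the level set meets $w\Omega/2$.

By (\ref{poisson}) in the appendix, the likelihood ratio of $\theta_i=5$ to $\theta_i=-1$ has second moment at most $e^{72\eta}$ under the latter. Independence, Lemma~\ref{l:chain} and Jensen's inequality give
\[
1+\chi^2\le\big(\E e^{72\eta|\Gamma\cap\Gamma'|}\big)^{CB^d}\le2^{C\eta\Lambda(b)B^d}\le\exp\big(C(\log n)^{2-2d}\big)\to1 .
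\]
As in Theorem~\ref{t:lower}, the error is at least $cw\ell B$ with probability at least $1/2-o(1)$ under one hypothesis. Take $\delta=\kappa(1/d-\gamma)/2$.
\end{proof}

\begin{remark}
On a surface, $\cP(1/2,1)$ and $\cP(1,3/2)$ both have minimax rate exactly $n^{-1/6}$. Every estimator is polynomially slower than this on their union.
\end{remark}

\section{Conclusion}
For H\"older densities whose clusters may be thin but are not small, the minimax Hausdorff rate is $n^{-\alpha/(\beta(2\alpha+d))}$ in every dimension $d\ge2$. For Lipschitz densities, Jiang's manifold bound can thus be improved by its logarithmic factor and by no more than a further constant. DBSCAN with a minimum cluster size achieves this, but no procedure does so adaptively in both exponents. We have not treated $\alpha>1$ or $\beta<1$, and the exact price of adaptation remains open.

\appendix
\section*{Appendix}

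\section{Proof of the Local Count Bound}
\begin{proof}[Proof of Lemma~\ref{l:good}]
By (\ref{ball}) and Assumption~\ref{a:f}(a), for $x\in M\cap B(z,\varepsilon)$,
\[
|\E N_\varepsilon(x)-v_dmf(z)|\le Cm\varepsilon^\alpha=C\sqrt m .
\]
If $x,y\in M$ and $|x-y|\le t$ with $t\in[\varepsilon^2/2,\varepsilon]$, the symmetric difference of their $\varepsilon$-balls lies in the shell $B(y,\varepsilon+t)\setminus B(y,\varepsilon-t)$. By (\ref{ball}), the expected count in this shell is at most $Cmt/\varepsilon$.

Let $I$ be the least integer with $2^{-I}\le\varepsilon^\alpha$. For $0\le i\le I$, let $\cN_i$ be a maximal $2^{-i}\varepsilon$-separated subset of $M\cap B(z,\varepsilon)$, so $|\cN_i|\le C2^{id}$. Link each point of $\cN_i$ to a point of $\cN_{i-1}$ within $2^{1-i}\varepsilon$. Along a link, the increment of $N_\varepsilon-\E N_\varepsilon$ is a difference of two centered Poisson variables with parameters at most $Cm2^{-i}$. As $m2^{-i}\ge1$, its $L^{4d}$ norm is at most $C(m2^{-i})^{1/2}$. The expected largest absolute increment at level $i$ is therefore at most $C2^{i/4}(m2^{-i})^{1/2}$. These bounds sum to $C\sqrt m$, and the $O(1)$ points of $\cN_0$ contribute another $C\sqrt m$.

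Finally, each $x$ is within $t=2^{-I}\varepsilon$ of some $y\in\cN_I$, and $|N_\varepsilon(x)-N_\varepsilon(y)|$ is at most the count in the shell around $y$. These counts have means at most $Cm2^{-I}\le C\sqrt m$, and the same moment bound shows that their expected maximum is at most $C\sqrt m$. So $\E\sup_x|N_\varepsilon(x)-v_dmf(z)|\le C\sqrt m$, and Markov's inequality finishes the proof.
\end{proof}

\section{Proofs of Separation and Covering}
The constants $c,C,C_1,C_2$ below do not depend on $A$.

\begin{proof}[Proof of Lemma~\ref{l:sep}]
Let $\cN$ be a maximal $\varepsilon$-separated subset of $M$, and join its points at distance at most $3\varepsilon$. This graph has at most $Cn$ vertices and bounded degree. By Chernoff's bound, except with probability $Cne^{-cm}$, every ball $B(z,2\varepsilon)$ with $z\in\cN$ holds at most $C_1k$ samples.

Suppose a retained cluster contains a point $x$ with $\dist(x,L_f)>2\rho$. Map each of its core-points to a vertex within $\varepsilon$. The image is connected, and its $2\varepsilon$-balls cover the cluster. So it has at least $t=\lceil\log n/C_1\rceil$ vertices. Choose a connected subset of $t$ of them, including one within $2\varepsilon$ of $x$.

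Each chosen vertex $z$ is within $3\varepsilon t\le\rho$ of $x$, so $f(z)\le\lambda-3A\varepsilon^\alpha$ by Assumption~\ref{a:f}(b). If $z$ were good, we would have $N_\varepsilon\le v_d(\lambda m-2A\sqrt m)<k$ on $M\cap B(z,\varepsilon)$. But this set contains a core-point. Hence all $t$ vertices are bad.

There are at most $CnC^t$ connected sets of $t$ vertices, and each includes at least $ct$ vertices that are pairwise more than $4\varepsilon$ apart. By Lemma~\ref{l:good}, the probability that some such set is entirely bad is at most $CnC^t(C/A)^{ct}$. This is below $n^{-3}$ for large $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cover}]
Let $\cN$ be a maximal $\varepsilon/8$-separated subset of $L_f$, and join its points at distance at most $\varepsilon/4$. The vertices in one CC form a connected graph, because their closed $\varepsilon/8$-balls cover that CC. Except with probability $Cne^{-cm}$, every $z\in\cN$ has a sample $x_z$ within $\varepsilon/4$.

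Let $t=\lceil C_2\log n\rceil$, with $C_2$ so large that any $t$ vertices include at least $\log n$ that are pairwise more than $3\varepsilon$ apart. By Assumption~\ref{a:f}(c), each vertex $z$ belongs to a connected set $S_z$ of $t$ vertices. Suppose all of $S_z$ is good. Then the samples $x_{z'}$, $z'\in S_z$, are core-points of a single cluster. That cluster contains all samples in at least $\log n$ disjoint balls $B(x_{z'},\varepsilon)$, so it is retained. Hence $\dist(z,\widehat L)\le\varepsilon/4$.

We use the following case of the Lov\'asz local lemma \citep[Chapter 5]{alon}. Suppose that each of $t$ events has probability at most $p<1/2$ and is jointly independent of all but at most $J$ of the others, and that $(1-2p)^J\ge1/2$. Then with probability at least $(1-2p)^t$ none occurs. Here $J\le C$ and $p=C/A$. Put $\kappa=(1-\alpha/\beta)/(2\alpha+d)$. For large $A$, the set $S_z$ is entirely good with probability at least $n^{-\kappa/2}$, and $\rho/\varepsilon\ge n^\kappa$.

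Fix $z_0\in\cN$. Its CC extends to distance at least $r_0/2$ from it. So for $1\le i\le\rho/(\varepsilon t)$ there is a vertex $z_i$ with $\big||z_i-z_0|-i\varepsilon t\big|\le\varepsilon/4$. The sets $S_{z_i}\subset B(z_i,\varepsilon t/4)$ are more than $4\varepsilon$ apart. The probability that none is entirely good is therefore at most $\exp(-n^{-\kappa/2}\lfloor n^\kappa/t\rfloor)\le n^{-4}$. By a union bound over $z_0$, every point of $L_f$ is within $\rho+\varepsilon\le2\rho$ of $\widehat L$ with the stated probability.
\end{proof}

\section{Proof of the Random Chain Result}
\begin{proof}[Proof of Lemma~\ref{l:chain}]
Let $J=\lceil\log_2T\rceil$. Take $Y_0$ uniform on $[3b,4b]$ and $U_{i,j}$ uniform on $[-1,1]$, all independent, and set
\[
Y_t=Y_{t-1}+\frac1{120J}\sum_{i=0}^{J-1}U_{i,\lceil t/2^i\rceil}.
\]
Let $y_t$ be the integer in $(Y_t-1,Y_t+1]$ with the parity of $t$. Its steps are odd and smaller than $3$ in absolute value, and $|Y_t-Y_0|\le b$. So it defines a chain. Conditioning on the $U_{i,j}$ shows that $\PP(y_t=y)\le2/b$. A post or rail with first index $t$ determines $y_t$, by parity in the case of a rail. Thus $p_c\le2/b$ and $|\Gamma\cap\Gamma'|\le2I$, where $I=|\{t:y_t=y'_t\}|$.

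For $t<t'$, the set $\{t+1,\dots,t'\}$ contains a block $\{(j-1)2^i+1,\dots,j2^i\}$ with $2^i\ge(t'-t)/4$ and $i<J$. The variable $U_{i,j}$ does not affect $Y_0,\dots,Y_t$. Given all the other variables, $Y_{t'}$ is uniform on an interval of length at least $(t'-t)/(240J)$. Hence
\[
\PP(y_{t'}=y\mid Y_0,\dots,Y_t)\le480J/(t'-t).
\]
Conditioning on $y'$ and summing over increasing $h$-tuples of times gives
\[
\E\binom Ih\le\frac{2T}b\big(480J(1+\log T)\big)^{h-1}\le(C\log^2b)^h\qquad(h\ge1).
\]
So $\E(1+x)^I\le2$ for $x=1/(2C\log^2b)$. Choose $C_0\ge10^4$ so that $e^{2/\Lambda(b)}\le1+x$.
\end{proof}

\section{Proof of the Divergence Bound}
\begin{proof}[Proof of Lemma~\ref{l:chi}]
First consider one leaf and drop its index. Let $\E_0$ refer to intensity $\mu$. The likelihood ratio is
\[
Z_\theta=e^{-\theta\int h\,d\mu}\prod_x(1+\theta h(x)),
\]
where the product is over the observed points. It is entire in $\theta$. The formula $\E_0\prod_xg(x)=\exp\int(g-1)\,d\mu$ gives, for complex $\theta$ and $\theta'\in[-1,1]$,
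\begin{equation}\label{poisson}
\E_0Z_\theta=1,\qquad\E_0\frac{|Z_\theta-Z_{\theta'}|^2}{Z_{\theta'}}=\exp\Big(|\theta-\theta'|^2\int\frac{h^2\,d\mu}{1+\theta'h}\Big)-1 .
\end{equation}

Put $e_j=\int Z_\theta\phi_j(\theta)\,d\nu(\theta)$, and use the Hilbert norm $\|Y\|^2=\E_0[|Y|^2/e_0]$. Then $\|e_0\|=1$, and $\langle e_j,e_0\rangle=\E_0e_j=0$ for $j\ge1$. Let $R=\sqrt{2/s}\ge30$. For $|\theta|\le R$, the exponent in (\ref{poisson}) is at most $8R^2s/160=1/10$. Jensen's inequality gives $1/e_0\le\int Z_{\theta'}^{-1}d\nu(\theta')$, and $|Z_\theta-1|^2\le2|Z_\theta-Z_{\theta'}|^2+2|Z_0-Z_{\theta'}|^2$. Therefore
\[
\|Z_\theta-1\|^2\le4(e^{1/10}-1)\le\tfrac12\qquad(|\theta|\le R).
\]

With $\theta=(z+z^{-1})/2$, the expansion $Z_\theta=\sum_j\phi_j(\theta)e_j$ is the Laurent series $e_0+\sum_{j\ge1}e_j(z^j+z^{-j})/\sqrt2$, valid for all $z\ne0$. Cauchy's formula for $Z_\theta-1$ on $|z|=R$ gives $\|e_j\|\le R^{-j}$ for $j\ge1$. So the expansion converges absolutely in norm, uniformly on $[-1,5]$, and
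\[
\sum_{j\ge1}s^{-j}\|e_j\|^2\le\sum_{j\ge1}2^{-j}=1 .
\]

For $N$ leaves, put $e_a=\bigotimes_ie_{i,a_i}$. The density of $\mathsf P_\omega$ is $\sum_a\widehat\omega(a)e_a$, and that of $\mathsf P_{\nu^N}$ is the term $a=0$. So $\chi^2=\|\sum_{a\ne0}\widehat\omega(a)e_a\|^2$ in the tensor product norm. Terms whose indices have different supports are orthogonal. For a fixed support $S$, Cauchy--Schwarz gives
\[
\Big\|\sum_{\operatorname{supp}a=S}\widehat\omega(a)e_a\Big\|^2\le\Big(\sum_{\operatorname{supp}a=S}s^{|a|}\widehat\omega(a)^2\Big)\prod_{i\in S}\sum_{j\ge1}s^{-j}\|e_{i,j}\|^2 .
\]
The product is at most $1$. Summing over nonempty $S$ proves the lemma.
\end{proof}

\section{Proof of the Geometry Result}
\begin{proof}[Proof of Lemma~\ref{l:geom}]
On $\Omega^c$ we have $F=G\ge0$, and on $\Sigma$ we have $F\ge6-5>0$. Say that $u$ \emph{ascends} if there is a segment from $u$ to $\Sigma\cup\Omega^c$ all of whose points $u'$ satisfy $F(u')\ge F(u)+|u'-u|$. Both remaining claims hold at such a point. If $F(u)\ge0$, the segment stays in $\{F\ge0\}$. If $F(u)<0$, it enters $\{F\ge0\}$ within distance $-F(u)$.

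Suppose $g_i(u)>0$ for an on leaf $i$, and move $u$ straight to the nearest point of its axis. We claim that $G(u')\ge G(u)+8|u'-u|$ along the way. The term of leaf $i$ rises at rate $12$. Terms that vanish at $u$ cannot fall below their initial value, and at most one other term, of leaf $i'$, is positive at $u$. If $i'$ is not on, that term is $4$-Lipschitz. If $i'$ is on, the two leaves share a cell, whose center $o$ lies on both axes. Both axes are products of intervals. The motion takes each coordinate of $u$ toward that of $o$ without passing it, so the distance to the axis of $i'$ does not increase. This proves the claim.

Let $\sigma=25$. Points with $F(u)\le-1$ need no argument, so suppose $F(u)>-1$. Each orientation contributes a $12$-Lipschitz function to $G$, so $G$ is $24$-Lipschitz. If $W(u)<5$, moving to the nearest point of $\Omega^c$ lowers $W$ at rate $25$, and $u$ ascends. If $W(u)=5$, then $G(u)>4$, so $g_i(u)>0$ for some on leaf. As $W$ cannot increase further, $u$ ascends by the claim.

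Now let $\sigma\le1$ and all $\theta_i\in\{-1,5\}$. If $G(u)>0$, then $u$ ascends by the claim, since $W$ is $1$-Lipschitz. If $G(u)=0$, then $-F(u)=\min\{5,\sigma\dist(u,\Omega^c)\}$, and both conclusions are immediate.
\end{proof}

\end{document}
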